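\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ISA}{\sqsubseteq}
\newcommand{\sub}{\sqsubseteq^*_\T}
\newcommand{\node}[1]{\langle #1\rangle}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\ELHI}{\mathcal{ELHI}}
\newcommand{\ontoLang}{\mathcal{ELH}i^{\mathit{ql}}}

\begin{document}
\title{Rewriting Navigational Conjunctive Queries in $\ontoLang$: A Short Proof under Semantic Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Rewriting Navigational Conjunctive Queries: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
Graph databases can follow paths of unbounded length, which makes them a natural target for rewriting queries under ontologies that are not first-order rewritable. L\"ohnert, Augsten, Okulmus and Ortiz proposed a rewriting of \emph{navigational conjunctive queries} (NCQs) into unions of conjunctive two-way regular path queries for $\ontoLang$, a fragment of $\ELHI$ with restricted inverses and a locality condition on conjunctions. We give a short, self-contained proof that such rewritings exist and are computable, using a different construction. We understand locality with respect to \emph{entailed} inclusions, as their argument does, and show that the result is false if only explicit axioms are considered. The step from atomic queries to NCQs needs neither restriction: under any $\ELHI$ TBox in normal form, all NCQs are rewritable if and only if all atomic queries are.
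\end{abstract}

\section{Introduction}

In \emph{ontology-mediated query answering}, a user queries incomplete data in the vocabulary of an ontology and receives the answers that follow from both together. \emph{Query rewriting} lets an ordinary database system do this work, by compiling the ontology into the query. With first-order queries as the target, the ontology language of choice is DL-Lite~\cite{dllite}. Graph databases offer more. The navigational core of their query languages includes unions of \emph{conjunctive two-way regular path queries} (UC2RPQs), and these can express the effect of recursive axioms such as $\exists r.A\ISA A$.

Dimartino et al.~\cite{dim16,dim25} used this to rewrite conjunctive queries under linear fragments of $\mathcal{EL}$ and $\ELHI$, which lack conjunction. Dragovic et al.~\cite{dragovic} rewrote a class of navigational queries under DL-Lite. L\"ohnert et al.~\cite{source} joined the two directions. Their main result is a rewriting of \emph{navigational conjunctive queries} (NCQs) into UC2RPQs for the logic $\ontoLang$, which has limited forms of conjunction and inverse roles. Their proof saturates a dependency graph under nine rules, relates its paths to entailments by two inductions, and then removes query variables by iterating a seven-step clipping operation adapted from~\cite{clipper}. Later work treats atomic queries under stratified Horn ontologies~\cite{arpasi,carral}, and nested path queries under DL-Lite~\cite{gql}. We know of no other proof for NCQs in $\ontoLang$.

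We give a proof that needs neither the dependency graph nor an iterated transformation of queries. The rewriting is described by two explicit formulas. We contribute the following.

\noindent\textbullet~We settle how the locality condition of $\ontoLang$ has to be read. The argument of~\cite{source} uses it for entailed inclusions, while the definition there mentions only axioms. Under the latter reading, even an atomic query may have no rewriting (Theorem~\ref{thm:counter}). We therefore use the former, and call it \emph{semantic locality}.

\noindent\textbullet~We rewrite atomic queries under TBoxes with restricted inverses and semantic locality. Both restrictions enter the proof in one place, where we add a single element to a model (Lemma~\ref{lem:merge}).

\noindent\textbullet~We reduce the rewriting of NCQs to that of atomic queries, for every $\ELHI$ TBox in normal form (Theorem~\ref{thm:transfer}). Together with the previous item, this gives a terminating, sound and complete rewriting algorithm for all NCQs and all TBoxes with restricted inverses and semantic locality (Theorem~\ref{thm:main}).

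\smallskip
The last statement is the content of Theorems~2 and~3 of~\cite{source}. We prove it for our own algorithm and not for the pseudo-code printed there, which needs a repair (Remark~\ref{rem:clip}). We aim at a simple proof and make no claim of practical efficiency.

Several of our tools are well known. Automata whose states are concept names come from~\cite{dim16} and are also used in~\cite{source}. Entailment tests that skip the anonymous part of a model appear in~\cite{arpasi,gql}. Our forest-shaped models are the usual canonical ones~\cite{tutorial,clipper}, and we bound the depth of matches by ordinary pumping. Splitting a match into a part in the data and parts in trees is the idea behind~\cite{glimm,kikot}, and first-order rewriting in $\mathcal{EL}$ is reduced from conjunctive to atomic queries in~\cite{hansen}.

\medskip\noindent
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:reasoning} discusses the ontology language and its models. Sections~\ref{sec:atomic} and~\ref{sec:ncq} rewrite atomic and navigational queries, respectively, and Section~\ref{sec:conclusion} concludes. The appendix contains complete proofs.

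\section{Preliminaries}\label{sec:prelim}

\textbf{Ontology language.}
A \emph{role} is a role name $r$ or its inverse $r^-$, and $(r^-)^-=r$. \emph{Concepts} are built from concept names and $\top$ using $C\sqcap D$ and $\exists r.C$, with the usual semantics. Throughout, a \emph{TBox} $\T$ is an $\ELHI$ TBox in normal form, that is, a finite set of axioms
\[
A_1\sqcap\dots\sqcap A_k\ISA B\qquad \exists r.A\ISA B\qquad A\ISA\exists r.B\qquad r\ISA s
\]
where $k\ge1$, each of $A,A_i,B$ is a concept name or $\top$, and $r,s$ are roles. We write $\sub$ for the least preorder on roles that contains $(r,s)$ and $(r^-,s^-)$ for every $r\ISA s$ in $\T$. It is a textbook fact that $\T\models C\ISA B$ is decidable. Appendix~\ref{app:prelim} recalls why, so that the only result we use without proof is Kleene's translation of finite automata into regular expressions.

\medskip\noindent\textbf{Data model.}
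An \emph{ABox} $\A$ is a finite, non-empty property graph. Its nodes, the \emph{individuals}, are labelled with sets of concept names, its edges are labelled with role names, and both may carry key-value pairs. A \emph{model} of $(\T,\A)$ is an interpretation that satisfies $\T$ and contains the nodes, labels and edges of $\A$, and possibly more. A \emph{homomorphism} is a map that preserves labels and edges.

\medskip\noindent\textbf{Query language.}
A \emph{data test} is a Boolean combination of comparisons between the value of a key and a constant, applied to a node or a pair of nodes. As in~\cite[Sect.~5.1]{source}, data tests apply only to individuals and are evaluated in the ABox.

A \emph{regular path expression} (RPE) is a regular expression over roles, concept tests $\node{A}$ and data tests. It holds between two nodes if some walk between them spells one of its words. We write $A(x)$ for $\node{A}(x,x)$. Both $\varepsilon$ and $\node{\top}$ denote the identity relation, which is definable as $\node{A}^*$. For a role $s$, the RPE $\widehat s$ is the union of all roles $r\sub s$.

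A \emph{C2RPQ} $q(\vec x)$ is a conjunction of atoms $\pi(x,y)$, with $\pi$ an RPE, in which all variables other than the \emph{answer variables} $\vec x$ are existentially quantified. A \emph{match} is an assignment $h$ that makes all atoms true, and $h(\vec x)$ is then an \emph{answer}. A \emph{UC2RPQ} is a finite union of C2RPQs. By distributivity, UC2RPQs are closed under conjunction. An \emph{atomic query} has the form $q(x):=A(x)$.

\begin{definition}[NCQ~\cite{source}]
An \emph{NCQ} is a C2RPQ in which each atom is a data test or has one of the forms
\[
(\node{A_1}+\dots+\node{A_k})(x,x)\qquad(\pi_1+\dots+\pi_k)(x,y)\qquad(\pi_1+\dots+\pi_k)^*(x,y)
\]
where each $\pi_i$ is $r_i$ or $r_i^*$ for a possibly inverse role $r_i$.
\end{definition}

\begin{definition}[Rewriting]
A tuple of individuals is a \emph{certain answer} to $q$ over $(\T,\A)$ if it is an answer in every model of $(\T,\A)$. A \emph{rewriting} of $q$ w.r.t.\ $\T$ is a UC2RPQ whose answers over each ABox $\A$ are exactly the certain answers to $q$ over $(\T,\A)$.
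\end{definition}

We let $\Sigma$ consist of $\top$ and the concept names of the TBox and query at hand, and ignore all other labels. A subset of $\Sigma$ used as a concept stands for the conjunction of its members.

\section{Reasoning in $\ontoLang$}\label{sec:reasoning}

A TBox has \emph{restricted inverses} if inverse roles occur in it only in concepts $\exists r^-.\top$. In particular, its role inclusions relate role names. A \emph{filler} is a concept name $A$ that occurs in an axiom $\exists r.A\ISA B$. A \emph{head} is the right-hand side of an axiom $A_1\sqcap\dots\sqcap A_k\ISA B$ with $k\ge2$.

Locality is meant to keep the result of a conjunction from being passed along an edge. Read literally, Definition~6 of~\cite{source} asks for restricted inverses and \emph{syntactic locality}: no head leads to a filler through a possibly empty chain of axioms $A\ISA B$ between concept names. This is too weak, since such an axiom can be simulated by two axioms with existential restrictions.

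\begin{theorem}\label{thm:counter}
The TBox
\[
\{\,\exists r_1.C\ISA A_1,\ \ \exists r_2.C\ISA A_2,\ \ A_1\sqcap A_2\ISA B,\ \ B\ISA\exists s.D,\ \ \exists s.D\ISA C\,\}
\]
has no inverse roles and is syntactically local, but $C(x)$ has no rewriting w.r.t.\ it.
\end{theorem}

In the paragraph after their Lemma~3, L\"ohnert et al.\ state and use the stronger property that every concept name \emph{entailed} by a head is local. We take this property as the definition.

\begin{definition}[$\ontoLang$]\label{def:ql}
A TBox $\T$ is \emph{semantically local} if $\T\not\models B\ISA A$ for every head $B$ and every filler $A$. It is an \emph{$\ontoLang$ TBox} if it has restricted inverses and is semantically local.
\end{definition}

All we need to know about this logic is that a filler never depends on more than one premise.

\begin{lemma}\label{lem:merge}
Let $\T$ be an $\ontoLang$ TBox, let $A$ be a filler or $\top$, and let $\top\in X\subseteq\Sigma$. If $\T\models X\ISA A$, then $\T\models A'\ISA A$ for some $A'\in X$.
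\end{lemma}

Next we recall the canonical model construction, for an arbitrary TBox $\T$. For a concept $C$, let $\cl(C)=\{B\in\Sigma\mid\T\models C\ISA B\}$. A \emph{type} is a set $t\subseteq\Sigma$ with $\cl(t)=t$. Every set $\cl(C)$ is a type. A \emph{typed graph} is a graph with edges labelled by role names in which each node $d$ is labelled with a type $\tp(d)$.

\begin{definition}[Expansion]
The \emph{expansion} $\U(G)$ of a typed graph $G$ is built as follows. For every node $d$, old or new, and every axiom $A\ISA\exists r.B$ with $A\in\tp(d)$, add a fresh \emph{child} $e$ with $r(d,e)$ and
\[
\tp(e)=\cl\bigl(B\sqcap\exists r^-.\tp(d)\bigr).
\]
Finally, add $s(d,e)$ whenever $\widehat s(d,e)$ holds.
\end{definition}

Thus each node of $G$ is the \emph{root} of a tree, which is attached to the rest of $\U(G)$ only at that root. Roots have depth $0$, and the other nodes are \emph{anonymous}. The subtree at a node is determined, up to isomorphism, by the type of that node.

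\begin{lemma}\label{lem:expansion}
Let $\T$ be a TBox and $G$ a typed graph.
\begin{enumerate}
\item[(a)] Every homomorphism from $G$ to a model of $\T$ extends to $\U(G)$.
\item[(b)] Suppose that $B\in\tp(a)$ whenever $\exists s.A\ISA B$ is in $\T$, $\widehat s(a,b)$ holds in $G$, and $A\in\tp(b)$. Then $\U(G)$ is a model of $\T$.
\end{enumerate}
\end{lemma}

\section{Rewriting Atomic Queries}\label{sec:atomic}

Lemma~\ref{lem:merge} suggests that we can pass single concept names along the edges of the ABox, and combine them only once, at the individual being queried. An automaton takes care of the first part.

\begin{definition}[Path automaton]
Consider the automaton with states $\Sigma$, final state $\top$, and the transitions
\[
\begin{array}{l@{\qquad}l}
B\xrightarrow{\node{B}}\top & \text{for all } B\in\Sigma,\\[2pt]
B\xrightarrow{\ \varepsilon\ }A & \text{if } \T\models A\ISA B,\\[2pt]
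B\xrightarrow{\ r\ }A & \text{if } \exists s.A\ISA B \text{ is in }\T\text{ and } r\sub s.
\end{array}
\]
We let $\pi_B$ be an RPE for the language accepted from state $B$.
\end{definition}

\begin{proposition}\label{prop:atomic}
Let $\T$ be an $\ontoLang$ TBox and $B\in\Sigma$. Then
\begin{equation}\label{eq:atomic}
Q_B(x):=\bigvee_{\substack{\top\in X\subseteq\Sigma\\ \T\models X\ISA B}}\ \ \bigwedge_{A\in X}\pi_A(x,y_A)
\end{equation}
is a rewriting of $B(x)$ w.r.t.\ $\T$.
\end{proposition}

\begin{example}
For $\T=\{\exists r.A\ISA A,\ A\sqcap B\ISA C\}$, the minimal sets $X$ in $Q_C$ are $\{\top,C\}$ and $\{\top,A,B\}$. The query $Q_C(x)$ is equivalent to $C(x)\lor\bigl((r^*\node{A})(x,y)\land B(x)\bigr)$.
\end{example}

\section{Rewriting Navigational Queries}\label{sec:ncq}

Let $\T$ again be an arbitrary TBox. For a set $S=\{r_1,\dots,r_k\}$ of roles, we write $S^*$ for $(r_1+\dots+r_k)^*$. An NCQ is \emph{simple} if each of its atoms is a data test, a \emph{concept atom} $A(x)$, a \emph{role atom} $r(x,y)$, or a \emph{star atom} $S^*(x,y)$. Every NCQ is equivalent to a finite union of simple ones: delete the stars that lie under another star, and distribute conjunction over the unions that lie under no star.

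Deleting letters from a word of $S^*$ leaves a word of $S^*$. Hence a star atom always has a witnessing path that repeats no node, and such a path makes no round trip into a tree. For the same reason, repeated types can be cut out of a branch without destroying a match.

\begin{lemma}\label{lem:depth}
Let $q$ be a simple NCQ with $n$ variables, and let $G$ be a typed graph on the individuals of an ABox. If a tuple of individuals is an answer to $q$ in $\U(G)$, then it is given by a match that uses only nodes of depth at most $n2^{|\Sigma|}$.
\end{lemma}

\subsection{Rewriting Algorithm for NCQs}

Assume that we have a rewriting $Q_B$ of $B(x)$ for each $B\in\Sigma$. For $Q_\top(x)$ we can take $\varepsilon(x,x)$. We guess the trees that a match uses and the position of each variable in them. What remains to be checked concerns only the roots, and can be asked of the ABox.

\begin{definition}[Placement]\label{def:placement}
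Let $q(\vec x)$ be a simple NCQ with $n$ variables, and fix $n$ fresh variables. Let the forest $F$ be the expansion of a typed graph without edges whose nodes are among these fresh variables. Let $h$ map the variables of $q$ to nodes of $F$ of depth at most $n2^{|\Sigma|}$, and let $z_x$ denote the root of the tree that contains $h(x)$. An atom of $q$ is
\begin{itemize}
\item \emph{settled} if it is not a data test and holds in $F$ under $h$;
\item \emph{anchored} if it is a role atom or data test whose variables are mapped to roots, or a star atom $S^*(x,y)$ such that $S^*(h(x),z_x)$ and $S^*(z_y,h(y))$ hold in $F$.
\end{itemize}
The pair $(F,h)$ is a \emph{placement} of $q$ if $h$ maps all answer variables to roots and every atom is settled or anchored. Its query is
\begin{equation}\label{eq:placement}
q_{F,h}(\vec x):=\bigwedge_{x\in\vec x}\varepsilon(x,z_x)\ \land\bigwedge_{\substack{z\text{ root of }F\\ B\in\tp(z)}}Q_B(z)\ \land\bigwedge_{\alpha\text{ not settled}}\widehat\alpha ,
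\end{equation}
where $\widehat\alpha$ results from the atom $\alpha$ by replacing each variable $x$ with $z_x$ and each role $s$ with $\widehat s$. Each conjunct $Q_B(z)$ has its own quantified variables.
\end{definition}

\begin{example}
Let $\T=\{A\ISA\exists r.B\}$ and $q(x):=(r+s)^*(x,y)\land B(y)$. Take roots $z_1$ of type $\{\top\}$ and $z_2$ of type $\{\top,A\}$. Map $x$ to $z_1$ and $y$ to the child of $z_2$. Then $B(y)$ is settled and the star atom is anchored, and $q_{F,h}(x)$ is equivalent to $(r+s)^*(x,z_2)\land A(z_2)$. With $s^*$ in place of $(r+s)^*$, this pair would not be a placement.
\end{example}

\noindent\textbf{The algorithm.}
Given an NCQ, write it as a union of simple NCQs $q$, and return the union of the queries $q_{F,h}$ over all these $q$ and all their placements.

\begin{theorem}\label{thm:transfer}
Given an $\ELHI$ TBox $\T$ in normal form, an NCQ, and rewritings $Q_B$ for all $B\in\Sigma$, the algorithm terminates and returns a rewriting of the NCQ w.r.t.\ $\T$. In particular, all NCQs have rewritings w.r.t.\ $\T$ if and only if all atomic queries do.
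\end{theorem}

Since the queries~\eqref{eq:atomic} are computable, Proposition~\ref{prop:atomic} and Theorem~\ref{thm:transfer} give the main result.

\begin{theorem}\label{thm:main}
From a TBox $\T$ with restricted inverses and semantic locality, and an NCQ $q$, one can compute a UC2RPQ whose answers over every ABox $\A$ are exactly the certain answers to $q$ over $(\T,\A)$.
\end{theorem}

Theorem~\ref{thm:transfer} also accounts for the TBoxes that are only syntactically local. For such a TBox, rewritability of NCQs can fail only if it already fails for an atomic query, as it does in Theorem~\ref{thm:counter}.

\begin{remark}\label{rem:clip}
It matters that unions are distributed first. Let $\T=\{A\ISA\exists p.B,\ p\ISA r,\ p\ISA s\}$ and $q(x):=(r+s^*)(x,y)\land B(y)$. The clipping step as printed in~\cite[Def.~13]{source}, applied to $\{y\}$, yields $(r+s^*)(x,y)\land A(y)$. Over the ABox $\{r(a,b),A(b)\}$ this query returns $a$. But $a$ is not a certain answer to $q$, as the model with the additional facts $p(b,c)$, $r(b,c)$, $s(b,c)$ and $B(c)$ shows.
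\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

With restricted inverses and semantic locality, rewritability of NCQs follows from two facts: a filler needs only one premise, and a path witnessing a star atom can be shortened. The second fact holds in all of $\ELHI$, so Theorem~\ref{thm:transfer} can also be applied to atomic rewritings obtained in other ways, for instance by the criterion of~\cite{carral}. Our algorithm enumerates up to doubly exponentially many placements. Generating only the useful ones, in the goal-directed manner of~\cite{source}, is a natural next step.

\appendix

\section{Additional Preliminaries}\label{app:prelim}

We recall how type elimination~\cite{pratt} decides $\T\models C\ISA B$, for $B\in\Sigma$ and a concept $C$ over $\Sigma$. Start with all sets $X\subseteq\Sigma$ that contain $\top$ and are closed under the axioms $A_1\sqcap\dots\sqcap A_k\ISA A'$. Declare $r(X,Y)$ to hold if, for every axiom $\exists s.A\ISA A'$,
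\[
r\sub s \text{ and } A\in Y \text{ imply } A'\in X,\qquad r^-\sub s \text{ and } A\in X \text{ imply } A'\in Y.
\]
Label each set with its members, and repeatedly delete sets that violate an axiom $A\ISA\exists r.A'$. The remaining sets form a finite model of $\T$. For any model of $\T$, sending each element to its set of labels in $\Sigma$ is a homomorphism, and no set in its image is ever deleted. Hence $\T\models C\ISA B$ if and only if $C\ISA B$ holds in the finite model.

\section{Proofs for Section~\ref{sec:reasoning}: Reasoning in $\ontoLang$}

\noindent\textbf{Proof of Theorem~\ref{thm:counter}.}
This theorem is not used in the other proofs. Its TBox encodes the kind of recursion known to cause P-hardness~\cite{datacomplexity}, and we borrow the degree argument of~\cite[Thm.~1]{source}.

The only head is $B$, the fillers are $C$ and $D$, and there is no axiom between two concept names. So the TBox is syntactically local.

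For an ABox that uses only $r_1$, $r_2$ and $C$, let $X$ be the least set that contains the nodes labelled $C$ and every node with both an $r_1$-successor and an $r_2$-successor in $X$. All nodes of $X$ are certain answers to $C(x)$. No other node is, since we obtain a model by interpreting $C$ as $X$, $A_i$ as $\exists r_i.C$ and $B$ as $A_1\sqcap A_2$, and adding $s$-edges from the instances of $B$ to one new node labelled $D$.

Suppose that there is a rewriting whose disjuncts have at most $m$ variables each. Let $\A$ be the complete binary tree of depth $m+2$, with $r_1$-edges to left children, $r_2$-edges to right children, the label $C$ exactly at the leaves, and no key-value pairs. Its root is a certain answer. Fix a disjunct, a match that returns the root, and a witnessing walk for each atom.

Build an ABox $\A'$ with one node per variable. For each atom, join the nodes of its variables by a copy of its walk with pairwise distinct, fresh inner nodes, or identify them if the walk makes no move. Copies inherit the labels of their originals. Data tests are constant in the absence of key-value pairs, so the same disjunct returns a copy $a_0$ of the root over $\A'$. Hence $a_0$ lies in the set $X$ of $\A'$. Mapping copies to originals is a homomorphism, and at most $m$ nodes of $\A'$ are incident to more than two edges.

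If $a_i\in X$ is a copy of a node of depth $i<m+2$, then it is unlabelled, so it has an $r_1$-successor $a_{i+1}\in X$ and an $r_2$-successor. This gives $m+1$ distinct nodes $a_1,\dots,a_{m+1}$, each incident to at least three edges, a contradiction.\qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:merge}.}
Suppose that no member of $X$ entails $A$. Then $A\ne\top$, so $A$ is a filler, and by semantic locality no head entails $A$ either. For each $A'$ that is a head or a member of $X$, choose a model of $\T$ with an element in $A'$ but not in $A$. Let $\I$ be the disjoint union of these models and of a single element $\omega$ that has all labels and a loop for every role name. Then $\I$ is a model of $\T$.

Let $O$ be the set of elements of $\I$ that are not in $A$. It is non-empty because $\top\in X$. Add one new element $d$ and, for all concept names $B$, role names $r$ and old elements $e$, put
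\[
\begin{array}{l@{\quad}l}
B(d) & \text{if } B(o) \text{ for some } o\in O,\\
r(d,e) & \text{if } r(o,e) \text{ for some } o\in O,\\
r(\omega,d) & \text{if some } o\in O \text{ has an incoming $r$-edge.}
\end{array}
\]
Call a concept \emph{basic} if it has the form $B$, $\exists r.B$ or $\exists r^-.\top$, where $r$ is a role name and $B$ is a concept name or $\top$. By construction, $d$ satisfies a basic concept if and only if some $o\in O$ satisfies it in $\I$. Each old element satisfies the same basic concepts as before. Indeed, $\omega$ already satisfied all of them, and any other old element gains no outgoing edge, and gains an incoming $r$-edge only if it had one.

Since inverses are restricted, each concept inclusion of $\T$ either relates two basic concepts or has a conjunction of at least two members of $\Sigma$ on the left. Both kinds still hold at the old elements. The first kind holds at $d$ because it holds at every $o\in O$. The second holds at $d$ because $d$ satisfies every head. Role inclusions relate role names, so the new edges inherit them from $\I$. We thus have a model of $\T$ in which $d$ satisfies all of $X$ but not $A$.\qed

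\medskip\noindent\textbf{Proof of Lemma~\ref{lem:expansion}.}
(a) We extend the homomorphism $g$ by induction on depth. Let $e$ be the child of $d$ for $A\ISA\exists r.B$. Since $g(d)$ satisfies $\tp(d)$, it has an $r$-successor in $B$. This successor satisfies $B\sqcap\exists r^-.\tp(d)$, hence $\tp(e)$, and we take it as $g(e)$. The edges added last are preserved because the target satisfies the role inclusions.

(b) Axioms $A_1\sqcap\dots\sqcap A_k\ISA B$ hold because labels are types. Axioms $A\ISA\exists r.B$ and $r\ISA s$ hold by construction. An axiom $\exists s.A\ISA B$ is respected by edges between roots, by assumption. Any other edge joins a node $d$ and its child $e$ for some axiom $A'\ISA\exists r.B'$. Put $E=B'\sqcap\exists r^-.\tp(d)$, so that $\tp(e)=\cl(E)$ and $\T\models\tp(d)\ISA\exists r.E$.
\begin{itemize}
\item If $s(d,e)$ and $A\in\tp(e)$, then $r\sub s$ and $\T\models E\ISA A$. So $\T\models\tp(d)\ISA\exists s.A$, and $B\in\tp(d)$.
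\item If $s(e,d)$ and $A\in\tp(d)$, then $r^-\sub s$. So $\T\models E\ISA\exists s.A$, and $B\in\tp(e)$.\qed
\end{itemize}

\section{Proofs for Section~\ref{sec:atomic}: Rewriting Atomic Queries}

\noindent\textbf{Proof of Proposition~\ref{prop:atomic}.}
Fix an ABox $\A$. For an individual $a$, let $L(a)$ be the set of all $A\in\Sigma$ such that $\pi_A(a,b)$ holds in $\A$ for some $b$. This set contains $\top$ and the labels of $a$, and $a$ is an answer to $Q_B$ if and only if $B\in\cl(L(a))$.

Each transition of the automaton, read backwards, is an inference that is valid in all models of $(\T,\A)$. Thus $a$ satisfies $L(a)$, and hence $\cl(L(a))$, in all these models. So every answer to $Q_B$ is certain.

Conversely, let $G$ be $\A$ with the types $\tp(a)=\cl(L(a))$. We check the condition of Lemma~\ref{lem:expansion}(b). Suppose that $\exists s.A\ISA B'$ is in $\T$, that $r(a,b)$ holds in $\A$ with $r\sub s$, and that $A\in\cl(L(b))$. Lemma~\ref{lem:merge} gives $A'\in L(b)$ with $\T\models A'\ISA A$. The transitions $B'\xrightarrow{r}A\xrightarrow{\varepsilon}A'$ then show that $B'\in L(a)$, as required. So $\U(G)$ is a model of $(\T,\A)$, and every certain answer $a$ to $B(x)$ has $B\in\tp(a)=\cl(L(a))$.\qed

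\section{Proofs for Section~\ref{sec:ncq}: Rewriting Navigational Queries}

\noindent\textbf{Proof of Lemma~\ref{lem:depth}.}
Among the matches that give the answer, choose $h$ with the least sum of depths. For an anonymous node $d$, let $V(d)$ be the set of variables mapped into the subtree at $d$. Suppose that some variable is mapped to a node of depth greater than $n2^{|\Sigma|}$. On the branch leading to that node, the pair $(\tp(d),|V(d)|)$ takes at most $n2^{|\Sigma|}$ values. So the branch has anonymous nodes $d$ and $e$, with $e$ strictly below $d$, such that $\tp(d)=\tp(e)$ and $V(d)=V(e)=:V\neq\emptyset$.

Let $\iota$ be the isomorphism from the subtree at $e$ onto the subtree at $d$. Put $h'=\iota\circ h$ on $V$ and $h'=h$ elsewhere. The set $V$ contains no answer variable and no variable of a data test. Atoms with no variable in $V$ are unaffected. An atom with all its variables in $V$ is witnessed inside the subtree at $e$, so $\iota$ preserves it.

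Any other atom has the form $\pi(x,y)$ with exactly one variable in $V$. Say $x\in V$; the other case is symmetric. Then $h(x)$ is in the subtree at $e$, and $h(y)$ is outside the subtree at $d$. A witnessing path without repeated nodes has three parts: from $h(x)$ to $e$ inside the subtree at $e$, from $e$ to $d$, and from $d$ to $h(y)$. The last two parts are non-empty, so $\pi$ has the form $S^*$. The image of the first part under $\iota$, followed by the third part, witnesses $S^*(h'(x),h'(y))$.

Thus $h'$ is a match with the same answer and a smaller sum of depths, a contradiction.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:transfer}.}
\emph{Termination.} There are finitely many forests $F$, and their parts of depth at most $n2^{|\Sigma|}$ are finite and computable. A path without repeated nodes between two nodes of such a part stays within it. So the placements can be listed, and the output is a UC2RPQ.

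\smallskip\noindent\emph{Soundness.} Let $\mu$ be an assignment that makes $q_{F,h}$ true in $\A$, and let $\I$ be a model of $(\T,\A)$. By the conjuncts $Q_B(z)$, the individual $\mu(z)$ satisfies $\tp(z)$ in $\I$, for each root $z$. By Lemma~\ref{lem:expansion}(a), there is a homomorphism $g\colon F\to\I$ that agrees with $\mu$ on the roots. We claim that $g\circ h$ is a match for $q$.

Settled atoms are preserved by $g$. Any other atom $\alpha$ is anchored, and $\widehat\alpha$ holds in $\A$ under $\mu$. Hence $\alpha$ holds in $\I$ when each of its variables $x$ is sent to $g(z_x)$. For a role atom or data test this is the claim, since $h(x)=z_x$. For a star atom, $\I$ contains $S^*$-paths from $g(h(x))$ to $g(z_x)$, from there to $g(z_y)$, and from there to $g(h(y))$, and we concatenate them. Finally, $g(h(\vec x))=\mu(\vec x)$, so $\mu(\vec x)$ is a certain answer to $q$, and thus to the input query.

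\smallskip\noindent\emph{Completeness.} Let $\vec a$ be a certain answer to the input query. Let $G$ be $\A$, with $\tp(a)$ the set of all $B\in\Sigma$ that hold of $a$ in every model of $(\T,\A)$. These sets are types and satisfy the condition of Lemma~\ref{lem:expansion}(b), so $\U(G)$ is a model of $(\T,\A)$. Hence one of the simple NCQs $q$ has a match $h$ in $\U(G)$ with $h(\vec x)=\vec a$. By Lemma~\ref{lem:depth}, we may assume that $h$ uses only nodes of depth at most $n2^{|\Sigma|}$.

Let $F$ consist of the at most $n$ trees that meet the image of $h$, without the edges between roots. Rename its roots to the fresh variables. Let $\mu$ send each of these back to its individual, and $\vec x$ to $\vec a$. Then $\mu$ satisfies the first two groups of conjuncts of~\eqref{eq:placement} in $\A$. It remains to show that each atom $\alpha$ that is not settled is anchored, and that $\mu$ satisfies $\widehat\alpha$ in $\A$. Concept atoms are settled, which leaves three cases.
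\begin{itemize}
\item A data test is matched to individuals and holds in $\A$.
\item A role atom $s(x,y)$ that is not settled is matched to an $s$-edge between roots. Such an edge exists in $\U(G)$ exactly if $\widehat s$ holds between them in $\A$.
\item For a star atom $S^*(x,y)$ that is not settled, take a witnessing path without repeated nodes. It does not stay in one tree, and trees are attached only at their roots. So it runs from $h(x)$ to its root, then through roots only, and then from the root of $h(y)$ to $h(y)$. The outer parts show that the atom is anchored, and the middle part witnesses $\widehat\alpha$.
\end{itemize}
Thus $(F,h)$ is a placement, and $\vec a$ is an answer to $q_{F,h}$ over $\A$.

The last sentence of the theorem follows because atomic queries are NCQs.\qed

\end{document}
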